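# Bayes Error of Latent Variable Models: Relative Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of computing the Bayes error of a given generative model to within a small relative error, however small the Bayes error may be. We give a fully polynomial randomized approximation scheme (FPRAS) for mixtures of product distributions, hidden Markov models and latent tree models. The number of hidden states is part of the input, and the label may take exponentially many values.

The scheme follows from a non-asymptotic variance bound for measures that are propagated through a circuit and compressed at every vertex. The same bound yields a dichotomy. Fix any expression in several likelihoods built from sums, products, quotients, powers, minima and maxima. Its sum over all observations either has an FPRAS or is NP-hard to approximate within a nearly exponential factor, and an explicit monotonicity condition decides which.

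**Keywords:** Bayes error, hidden Markov models, probabilistic circuits, approximate counting.

**MSC (2020):** Primary 68W25, 62H30; Secondary 68Q17, 65C05.

## 1 Introduction

A generative model for classification describes how a label $Y$ gives rise to an observation $X=(X_1,\dots,X_n)$. Once the model is fixed, no classifier can do better than the *Bayes error*
$$
\operatorname{err}:=\min_c\mathbb P(c(X)\ne Y)=\sum_x\Big(\mathbb P(X=x)-\max_y\mathbb P(X=x,Y=y)\Big).
$$
This number is the baseline against which excess risk is measured. For two equally likely classes with laws $P$ and $Q$, it equals $\frac12\sum_x\min(P(x),Q(x))$. In mixture models, hidden Markov models (HMMs) and latent trees each term of this last sum is easy to evaluate, but there are exponentially many terms.

The usual estimate is obtained by simulating the model and counting mistakes. Relative error $\varepsilon$ then costs about $1/(\varepsilon^2\operatorname{err})$ samples, and $\operatorname{err}$ is often exponentially small in $n$. Chernoff's bound $\min(P,Q)\le P^\alpha Q^{1-\alpha}$ does not give relative accuracy either. Already for $P=(1-\gamma,\gamma)$ and $Q=(\gamma,1-\gamma)$ with $\gamma$ small, the Bayes error is $\gamma$ while the best such bound is $\sqrt{\gamma(1-\gamma)}$.

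The complexity of this problem was studied by Bhattacharyya et al. [1]. They gave a deterministic approximation scheme for $\sum_x\min(P(x),Q(x))$ when $P$ and $Q$ are product distributions, and proved NP-hardness for Bayesian networks of in-degree two. The standard latent variable models lie between these two cases.

More is known about the complementary quantity $d_{\mathrm{TV}}(P,Q)=1-\sum_x\min(P(x),Q(x))$. Approximation schemes were found for product distributions [2, 3], then for mixtures with boundedly many components [4], and recently for arbitrary mixtures and for circuits sharing a tree structure [5]. These results control the Bayes error only additively when it is small. For general functionals of several circuits, Vergari et al. [6] gave conditions for exact computation and showed that operations such as real powers are #P-hard without a determinism assumption. To our knowledge, no relative error algorithm for the Bayes error was known when the number of hidden states is part of the input, even for two mixtures of product distributions.

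We give such an algorithm. It propagates a finitely supported measure through a circuit and compresses it at every vertex, a scheme that appears in different forms in [3, 5, 7, 8, 9]. Our compression step groups strings by the orders of magnitude of their partial likelihoods and resamples within each group, in the manner of Chen's stratified sampling [10]. The analysis uses the pinned particle system of sequential Monte Carlo [11], and the resulting bound has the form of the one in [12]. It also uses a weighted version of the subtree exchange argument of Meel and de Colnet [13]. Their paper, like [14, 15], concerns counting the support of a single circuit. The new point here is an exchange inequality for nonlinear functions of several likelihoods (Lemma 3.3).

This article contributes the following.

1. A variance bound for monotone functionals of several likelihoods, which depends neither on the number of hidden states nor on the size of the quantity being estimated.
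2. An FPRAS for the Bayes error of latent tree models, and for that of a context-free grammar against an HMM.
3. A complete classification of the subtraction-free functionals that can be approximated.

The rest of the text has five parts.

1. Section 2 defines the circuits and the algorithm and gives examples.
2. Section 3 proves the variance bound.
3. Section 4 applies it to the Bayes error.
4. Section 5 proves the dichotomy.
5. Section 6 examines the assumptions and lists open questions.

### 1.1 Main results

Let $\Sigma$ be a finite alphabet, let $f_1,\dots,f_k:\Sigma^n\to[0,\infty)$, and write $F=(f_1,\dots,f_k)$. We assume that the $f_i$ are given by *compatible* circuits (Definition 2.2) of total size $N$ bits. For example, they may be likelihoods of latent variable models on a common tree.

Call $\Phi:[0,\infty)^k\to[0,\infty)$ *admissible* if it vanishes whenever one of its arguments is zero and, in each coordinate on $(0,\infty)^k$,
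$$
\Phi(u)\ \text{ is nondecreasing},\qquad r_\Phi(u):=\frac{\Phi(u)}{u_1\cdots u_k}\ \text{ is nonincreasing}.\tag{1}
$$
The basic example is $\Phi(u)=\min_i u_i$. For $h\ge0$ we write $\|h\|_1=\sum_xh(x)$.

**Theorem 1.1.** *Let $f_1,\dots,f_k$ be compatible and let $M\ge1$ be an integer. In time $N^{O(k)}M^{O(1)}$, Algorithm 1 lists the atoms and weights of a random measure $\rho$ on $\Sigma^n$ with the following property. For every admissible $\Phi$ and every function $h$ with $0\le h\le\Phi(F)$,*
$$
\mathbb E\,\rho(h)=\|h\|_1,\qquad
\operatorname{Var}\rho(h)\le\Big[\Big(1+\frac{2^k}{M}\Big)^{n-1}-1\Big]\,\|h\|_1\,\|\Phi(F)\|_1 .\tag{2}
$$

**Remark 1.1.** If $M\ge2^kn$, the bracket in (2) is at most $2^{k+1}n/M$. For fixed $k$ and $h=\Phi(F)$ this reads
$$
\text{relative variance}\ \lesssim\ \frac{\text{length of the observation}}{\text{samples per group}}.
$$
The number of hidden states and the precision of the parameters affect only the running time. Moreover, the algorithm uses neither $\Phi$ nor $h$. In a two-class problem, the same $\rho$ can therefore be used for any prior and any misclassification costs.

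Our main application concerns latent tree models (Section 2.4.1). The label may be a class variable, the whole hidden configuration, or any part of it.

**Theorem 1.2.** *There is an FPRAS for each of the following quantities.*

1. *The Bayes error of a labelled latent tree model. The tree, the number of states, the alphabet and the labelling are all part of the input.*
2. *The sum $\sum_{x\in\Sigma^n}\min(P(x),Q(x))$, where $P$ is given by a nonnegatively weighted context-free grammar in Chomsky normal form, $Q$ is given by a nonnegatively weighted automaton such as an HMM, and $n$ is written in unary.*

The first statement covers marginal MAP prediction, for which evaluating the Bayes classifier itself is NP-hard [16].

Finally, we ask which other functionals can be approximated. A *subtraction-free expression* $\Psi$ is built from $k$ variables and positive rational constants using $+,\times,/,\min,\max$ and rational powers. Its *tropicalization* $\psi:\mathbb R^k\to\mathbb R$ is obtained by replacing constants by $0$, sums by maxima, products by sums, quotients by differences, and powers by scalar multiples.

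**Theorem 1.3.** *Fix a subtraction-free expression $\Psi$. Consider the problem of computing $\sum_x\Psi(f_1(x),\dots,f_k(x))$ for strictly positive functions $f_i$ given by circuits on a common tree.*

1. *If $\psi$ is nondecreasing in every coordinate, the problem has an FPRAS.*
2. *Otherwise, for every $\delta>0$ it is NP-hard to approximate within a factor $2^{N^{1-\delta}}$, even when each $f_i$ is a nonnegative combination of product distributions on $\{0,1\}^n$.*

## 2 Notation and Definitions

We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$. The restriction of a string $x$ to $S\subseteq[n]$ is $x_S\in\Sigma^S$. For vectors in $[0,\infty)^k$, inequalities, products and the minimum $\wedge$ are taken coordinatewise. A measure $\mu$ on a finite set is identified with its mass function, and $\mu(h)=\sum_x\mu(x)h(x)$.

All parameters are rational and written in binary. An FPRAS takes an input of size $N$ and a number $\varepsilon\in(0,1)$, runs in time polynomial in $N$ and $1/\varepsilon$, and is correct within a factor $1\pm\varepsilon$ with probability at least $2/3$. We treat sampling from an explicit rational distribution as exact, since it can be simulated with fair bits with exponentially small failure probability.

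### 2.1 Circuits

A *split system* is a collection of nonempty subsets of $[n]$, called *scopes*, that includes $[n]$. Each scope $S$ with $|S|\ge2$ comes with a nonempty set of *splits*. A split is an ordered pair $(S',S'')$ of scopes that partition $S$.

**Definition 2.1.** A *circuit* on a split system is a finite set of gates. Each gate $g$ has a scope $S_g$ and computes a function $f_g:\Sigma^{S_g}\to[0,\infty)$. If $|S_g|=1$, then $f_g$ is given by a table. Otherwise, for every split $s=(S',S'')$ of $S_g$, we are given weights $w(g,g',g'')\ge0$ and we set
$$
f_{g,s}(x)=\sum_{g':\,S_{g'}=S'}\ \sum_{g'':\,S_{g''}=S''}w(g,g',g'')\,f_{g'}(x_{S'})\,f_{g''}(x_{S''}).
$$
The circuit is *additive* if $f_g=\sum_sf_{g,s}$ for all such $g$. It is *invariant* if $f_g=f_{g,s}$ for all such $g$ and all splits $s$ of $S_g$.

**Definition 2.2.** The functions $f_1,\dots,f_k$ are *compatible* if they are computed by gates of scope $[n]$ in $k$ circuits on one split system, where the first circuit is additive and the others are invariant.

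If every scope of size at least two has exactly one split, we say that the circuits are *on a common tree*. Additive and invariant then mean the same thing. In this case any list of circuits is compatible, and repetitions are allowed.

### 2.2 The product circuit

Fix compatible functions. A *vertex* is a tuple $G=(g_1,\dots,g_k)$ of gates, one from each circuit, with a common scope $S_G$. It is *inner* if $|S_G|\ge2$. Let $O$ be the tuple of output gates, and put
$$
F_G=(f_{g_1},\dots,f_{g_k}),\qquad H_G=\prod_{i=1}^kf_{g_i},\qquad w(G,G',G'')=\prod_{i=1}^kw(g_i,g_i',g_i'').
$$
For an inner vertex, compatibility gives $H_G=\sum_s\prod_if_{g_i,s}$. Therefore
$$
H_G=\sum_{G',G''}w(G,G',G'')\,H_{G'}\otimes H_{G''},\tag{3}
$$
where the sum is over the pairs whose scopes form a split of $S_G$.

A *derivation* of an inner vertex $G$ consists of such a pair $(G',G'')$ together with derivations $\tau'$ of $G'$ and $\tau''$ of $G''$. Its weight is $w(G,G',G'')w(\tau')w(\tau'')$. If $|S_G|=1$, a derivation of $G$ is a symbol $a$, with weight $H_G(a)$. A derivation $\tau$ is thus a binary tree whose leaves spell a string $x(\tau)$, and (3) gives
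$$
H_G(x)=\sum_{\tau:\,x(\tau)=x}w(\tau).\tag{4}
$$
A derivation of $G$ has $d_G:=|S_G|-1$ inner vertices. They have distinct scopes, so no vertex appears twice.

Let $A$ be a set of inner vertices with pairwise disjoint scopes, and let $S_A$ be the union of these scopes. A *context of $G$ with holes $A$* is defined like a derivation, except that every vertex of $A$ must appear and is left unexpanded, with weight one. It spells a string $y$ on $S_G\setminus S_A$. We write $C_{G,A}(y)$ for the total weight of the contexts that spell $y$. In particular, $C_{G,\emptyset}=H_G$ and $C_{G,\{G\}}=1$.

### 2.3 The compression algorithm

Two strings $x,x'$ in the support of $H_G$ belong to the same *cell* of $G$ if
$$
\lfloor\log_2f_{g_i}(x)\rfloor=\lfloor\log_2f_{g_i}(x')\rfloor\qquad\text{for }i=1,\dots,k.
$$

> **Algorithm 1.** Process the vertices in order of increasing scope size, using fresh randomness at each vertex.
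>
> 1. If $|S_G|=1$, set $\mu_G=H_G$.
> 2. If $G$ is inner, first *propagate*:
> $$\nu_G=\sum_{G',G''}w(G,G',G'')\,\mu_{G'}\otimes\mu_{G''}.$$
> Then *compress*: for every cell $b$ with $\nu_G(b)>0$, draw $\xi_{b,1},\dots,\xi_{b,M}$ independently from $\nu_G$ conditioned on $b$, and set
> $$\mu_G=\sum_b\frac{\nu_G(b)}{M}\sum_{j=1}^M\delta_{\xi_{b,j}}.$$
>
> Return the measure $\rho(x)=\mu_O(x)/H_O(x)$ on the support of $\mu_O$.

By (3) and induction, $\mu_G$ and $\nu_G$ are supported where $H_G>0$. All steps are therefore well defined.

**Lemma 2.1.** *Algorithm 1 runs in time $N^{O(k)}M^{O(1)}$, and $\mathbb E\mu_G=H_G$ for every vertex $G$.*

*Proof.* Let $D\le2^N$ be a common denominator of the parameters. Each $f_g(x)$ is a sum of products of $2|S_g|-1$ parameters, so its positive values lie between $2^{-O(N^2)}$ and $2^{O(N^2)}$. Hence every vertex has $N^{O(k)}$ cells, and the cell of a string can be found by evaluating the circuits. There are $N^{O(k)}$ vertices, and all measures have at most $N^{O(k)}M^2$ atoms.

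By induction, the weights of $\mu_G$ are integer multiples of $D^{-k(2|S_G|-1)}M^{-d_G}$. Compression preserves total mass, so these weights are at most $\|H_G\|_1$. All numbers therefore have polynomial length.

The measure $\mu_G$ depends only on the randomness at vertices whose scope is contained in $S_G$. Thus $\mu_{G'}$ and $\mu_{G''}$ are independent whenever their scopes are disjoint. Compression is conditionally unbiased, and the second claim follows from (3) by induction. ∎

### 2.4 Examples

#### 2.4.1 Labelled latent tree models

Take a rooted binary tree with leaves $1,\dots,n$, in which every other node has two children. Each node $v$ carries a hidden state $U_v\in[m]$. The state of the root has a given law, and every other state is drawn from a given transition matrix applied to the state of its parent. Leaf $j$ emits $X_j\in\Sigma$ from a law that depends on $U_j$. The label is
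$$
Y=(Y_v)_v,\qquad Y_v=\ell_v(U_v),
$$
where the maps $\ell_v:[m]\to[m]$ are arbitrary and may be constant.

HMMs correspond to caterpillar trees, and mixtures of product distributions correspond to identity transition matrices. A graphical model of bounded treewidth, with any sets of observed and target variables, takes this form when the assignments to the bags of a tree decomposition are used as states.

Let $S_v$ be the set of leaves below $v$. The functions $\mathbb P(X_{S_v}=\cdot\mid U_v=z)$ are the gates of a circuit on the tree, and one more gate averages over the state of the root. Setting some of the gates at $v$ to zero shows that
$$
p_{v,a}(x)=\mathbb P(X=x,Y_v=a),\qquad q_{v,a}(x)=\mathbb P(X=x,Y_v\ne a)\tag{5}
$$
are computed by circuits on this same tree.

#### 2.4.2 Grammars and automata

Let the scopes be the intervals of $[n]$, with all splits into a left and a right subinterval. For a weighted grammar in Chomsky normal form, the inside weights of the nonterminals on these intervals form an additive circuit.

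A weighted automaton assigns a nonnegative matrix $T_a$ to each symbol $a$. On the interval $[i,j]$, take the entries of $T_{x_i}\cdots T_{x_j}$ as gates. Add one gate of scope $[n]$ that applies the initial and final weights. This circuit is invariant, because matrix multiplication is associative. A grammar and an automaton are therefore compatible.

## 3 Variance Bound for Compatible Circuits

The measure at one vertex is reused by many others, so the errors are dependent. We handle this in two steps. We first express the second moment through a run of the algorithm in which one derivation is forced to survive. We then show that the mass added by this forcing is small compared with $\|\Phi(F)\|_1$.

### 3.1 Pinning a derivation

For the analysis, let the algorithm store derivations in place of strings, where the cell of a derivation is the cell of its string. Forgetting the derivations recovers Algorithm 1.

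Let $\tau$ be a derivation of $O$ with $w(\tau)>0$, and let $\tau_G$ be its subderivation at a vertex $G$ of $\tau$. The *pinned algorithm* makes one change. At each inner vertex $G$ of $\tau$, one of the $M$ draws in the cell of $\tau_G$ is chosen uniformly and set equal to $\tau_G$. By induction, $\nu_G(\tau_G)>0$ in this run, so that cell is indeed sampled. We write $\mathbb E^\tau$ for expectation under the pinned algorithm.

**Lemma 3.1.** *For every function $V$ of the draws, $\mathbb E[\mu_O(\tau)V]=w(\tau)\,\mathbb E^\tau V$.*

*Proof.* Let $G$ be an inner vertex of $\tau$ and let $b$ be the cell of $\tau_G$. Condition on the earlier steps, and suppose that $\nu_G(\tau_G)>0$. Then
$$
\frac{\mu_G(\tau_G)}{\nu_G(\tau_G)}=\frac1M\sum_{j=1}^M\frac{\mathbf 1\{\xi_{b,j}=\tau_G\}}{\nu_G(\tau_G)/\nu_G(b)}.
$$
The $j$th summand is the density of the step with draw $j$ forced, relative to the ordinary step. The left side is thus the density of the pinned step.

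If $G',G''$ are the children of $G$ in $\tau$, then
$$
\nu_G(\tau_G)=w(G,G',G'')\,\mu_{G'}(\tau_{G'})\,\mu_{G''}(\tau_{G''}).
$$
On outcomes with $\mu_O(\tau)>0$ all these numbers are positive, and the product of the densities telescopes to $\mu_O(\tau)/w(\tau)$. Outcomes with $\mu_O(\tau)=0$ have probability zero under the pinned algorithm. ∎

### 3.2 An exchange inequality

The next two lemmas are deterministic.

**Lemma 3.2.** *Suppose that $C_{G,A}(y)>0$. There is a vector $\beta\in(0,\infty)^k$ such that*
$$
C_{G,A}(y)\le\beta_1\cdots\beta_k
\qquad\text{and}\qquad
F_G(z,y)\ge\beta\prod_{J\in A}F_J(z_{S_J})\quad\text{for all }z\in\Sigma^{S_A}.
$$

*Proof.* The *shape* of a context is its tree of scopes. For a shape $\pi$, let $\beta_i^\pi$ be the total weight, at $y$, of all ways to label $\pi$ by gates of the $i$th circuit, with the root and the holes labelled as prescribed by $G$ and $A$. A context of shape $\pi$ is a $k$-tuple of such labellings, so
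$$
C_{G,A}(y)=\sum_\pi\prod_{i=1}^k\beta_i^\pi.\tag{6}
$$
Write $F_{J,i}$ for the $i$th coordinate of $F_J$.

For $i\ge2$, invariance allows us to expand $f_{g_i}$ along the splits of any one shape $\pi$. Discarding the terms that have other gates at the holes gives
$$
f_{g_i}(z,y)\ge\beta_i^\pi\prod_{J\in A}F_{J,i}(z_{S_J}).
$$

For $i=1$, expand $f_{g_1}$ over all splits, stopping at singletons and at the scopes of the holes. Different shapes give different terms of this expansion, and hence
$$
f_{g_1}(z,y)\ge\Big(\sum_\pi\beta_1^\pi\Big)\prod_{J\in A}F_{J,1}(z_{S_J}).
$$

Take $\beta_1=\sum_\pi\beta_1^\pi$ and $\beta_i=\max_\pi\beta_i^\pi$ for $i\ge2$. By (6) we have $0<C_{G,A}(y)\le\beta_1\cdots\beta_k$. ∎

For $\theta\in(0,\infty)^k$, define
$$
\Phi_\theta(u)=\prod_{i=1}^k\min(u_i,\theta_i).
$$
This function is admissible. The following lemma is the only place where the monotonicity conditions (1) are used.

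**Lemma 3.3.** *Let $x\in\Sigma^{S_A}$, and suppose that $\theta_J:=F_J(x_{S_J})$ lies in $(0,\infty)^k$ for all $J\in A$. Then for every admissible $\Phi$,*
$$
\Big(\prod_{J\in A}\|\Phi_{\theta_J}(F_J)\|_1\Big)\sum_{y:\,C_{G,A}(y)>0}C_{G,A}(y)\,r_\Phi\big(F_G(x,y)\big)\le\|\Phi(F_G)\|_1.
$$

*Proof.* Fix $y$ with $C_{G,A}(y)>0$, and let $\beta$ be given by Lemma 3.2. Let $z\in\Sigma^{S_A}$ be such that every $F_J(z_{S_J})$ is strictly positive, and set
$$
u=\beta\prod_{J\in A}\big(F_J(z_{S_J})\wedge\theta_J\big)\in(0,\infty)^k.
$$
Applying Lemma 3.2 at $x$ and at $z$ gives both $u\le F_G(x,y)$ and $u\le F_G(z,y)$. Since $r_\Phi$ is nonincreasing and $\Phi$ is nondecreasing,
$$
C_{G,A}(y)\,r_\Phi\big(F_G(x,y)\big)\prod_{J\in A}\Phi_{\theta_J}\big(F_J(z_{S_J})\big)
\le u_1\cdots u_k\,r_\Phi(u)=\Phi(u)\le\Phi\big(F_G(z,y)\big).
$$
For all other $z$ the left side is zero. Now sum over $y$ and $z$. ∎

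### 3.3 The second moment

Fix a derivation $\tau$ of $O$ with $w(\tau)>0$, and write $x=x(\tau)$ and $\eta=2^k/M$. Let $\bar\mu_G=\mathbb E^\tau\mu_G$ and $\bar\nu_G=\mathbb E^\tau\nu_G$, regarded as measures on strings. We set $h/H_G=0$ wherever $H_G=0$.

**Lemma 3.4.** *Let $G$ be an inner vertex of $\tau$, let $\Phi$ be admissible, and let $0\le h\le\Phi(F_G)$. Then*
$$
\bar\nu_G(h/H_G)\le\|h\|_1+\big[(1+\eta)^{d_G-1}-1\big]\|\Phi(F_G)\|_1,\tag{7}
$$
$$
\bar\mu_G(h/H_G)\le\|h\|_1+\big[(1+\eta)^{d_G}-1\big]\|\Phi(F_G)\|_1.\tag{8}
$$

*Proof.* We first expand the mean measures. Vertices with disjoint scopes remain independent in the pinned algorithm. Hence, for every inner vertex $G$,
$$
\bar\nu_G=\sum_{G',G''}w(G,G',G'')\,\bar\mu_{G'}\otimes\bar\mu_{G''}.
$$
If $G$ is not in $\tau$, then $\bar\mu_G=\bar\nu_G$. If $G$ is in $\tau$ and $b_G$ is the cell of $x_{S_G}$, then
$$
\bar\mu_G\le\bar\nu_G+c_G\,\delta_{x_{S_G}},\qquad c_G:=\bar\nu_G(b_G)/M.
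$$

Substitute these relations into each other. Each resulting term either continues through a vertex of $\tau$ or stops there at the point mass. The vertices at which it stops have disjoint scopes, so they form an antichain $A$ in $\tau$, and the rest of the term is a context with holes $A$. For an inner vertex $G$ of $\tau$ we obtain
$$
\bar\mu_G\le\sum_A\Big(\prod_{J\in A}c_J\Big)\,\delta_{x_{S_A}}\otimes C_{G,A},\tag{9}
$$
where $A$ ranges over the antichains of inner vertices of $\tau_G$, including the empty one. The same bound holds for $\bar\nu_G$ with the term $A=\{G\}$ removed.

Let $\theta_J=F_J(x_{S_J})$, which is strictly positive because $w(\tau)>0$. We prove (7), (8) and
$$
c_G\le\eta(1+\eta)^{d_G-1}\,\|\Phi_{\theta_G}(F_G)\|_1\tag{10}
$$
together, for all $\Phi$ and $h$, by induction on $d_G$.

Integrate $h/H_G$ against the bound for $\bar\nu_G$. The term $A=\emptyset$ contributes $\|h\|_1$, since $h$ vanishes wherever $H_G$ does. For any other $A$ we use three facts: the inequality $h/H_G\le r_\Phi(F_G)$, the induction hypothesis (10) at the vertices of $A$, and Lemma 3.3. They show that $A$ contributes at most
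$$
\|\Phi(F_G)\|_1\prod_{J\in A}\eta(1+\eta)^{d_J-1}.\tag{11}
$$

A set $B$ of inner vertices is specified by the antichain $A$ of its highest elements, together with an arbitrary subset of the $d_J-1$ inner vertices strictly below each $J\in A$. The product in (11) is therefore the sum of $\eta^{|B|}$ over the sets $B$ whose highest elements are $A$. Summing over all nonempty $A\ne\{G\}$ gives $(1+\eta)^{d_G-1}-1$. This proves (7). When $d_G=1$ there is no such $A$, so this also covers the base case.

Every string $x'\in b_G$ satisfies $F_G(x')\le2\theta_G$. Hence the function $h=2^{-k}H_G\mathbf 1_{b_G}$ is at most $\Phi_{\theta_G}(F_G)$. Applying (7) to it gives
$$
2^{-k}\,\bar\nu_G(b_G)\le(1+\eta)^{d_G-1}\,\|\Phi_{\theta_G}(F_G)\|_1,
$$
which is (10).

Finally, (10) shows that (11) also bounds the term $A=\{G\}$ in (9). Adding this term to (7) yields (8). ∎

We can now combine these lemmas.

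*Proof of Theorem 1.1.* The running time and the mean follow from Lemma 2.1, because $\rho(h)=\mu_O(h/H_O)$. Let $\kappa=(1+\eta)^{n-1}-1$. By Lemma 3.1, then (8) at $G=O$, and then (4),
$$
\mathbb E\,\rho(h)^2
=\sum_{\tau:\,w(\tau)>0}w(\tau)\,\frac{h(x(\tau))}{H_O(x(\tau))}\,\mathbb E^\tau\rho(h)
\le\|h\|_1\big(\|h\|_1+\kappa\|\Phi(F)\|_1\big).
$$
Subtracting $\|h\|_1^2$ gives (2). ∎

## 4 Relative Error Bounds for the Bayes Error

Fix a labelled latent tree model and write
$$
e(x)=\mathbb P(X=x)-\max_y\mathbb P(X=x,Y=y),
$$
so that $\operatorname{err}=\|e\|_1$. We cannot use one circuit per label in Theorem 1.1, since there may be exponentially many labels. We instead compare $e$ with two-class errors, and then show how to evaluate it at a point.

With $p_{v,a}$ and $q_{v,a}$ as in (5), let
$$
e_{v,a}=\min(p_{v,a},q_{v,a}),\qquad e_+=\sum_{v,a}e_{v,a}.
$$

**Lemma 4.1.** *For all $v$ and $a$, we have $e_{v,a}\le e\le e_+$.*

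*Proof.* Fix $x$ and a maximizing label $y^*$. One of the events $\{Y_v=a\}$ and $\{Y_v\ne a\}$ is contained in $\{Y\ne y^*\}$. This gives the first inequality.

For each $v$, let $\hat y_v$ maximize $a\mapsto p_{v,a}(x)$. If $a\ne\hat y_v$, then $p_{v,a}(x)\le p_{v,\hat y_v}(x)\le q_{v,a}(x)$. Hence
$$
e(x)\le\mathbb P(X=x,Y\ne\hat y)\le\sum_v\sum_{a\ne\hat y_v}p_{v,a}(x)\le e_+(x).\qquad∎
$$

**Lemma 4.2.** *Given $x$, the number $e(x)$ can be computed within a factor $1\pm\varepsilon$, with failure probability at most $\delta$, in time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* We may assume that $\mathbb P(X=x)>0$. Let $p^*=\max_y\mathbb P(Y=y\mid X=x)$, so that $e(x)=\mathbb P(X=x)(1-p^*)$. The sum-product algorithm computes $\mathbb P(X=x)$, the label $\hat y$ of the previous proof, and $\mathbb P(Y=\hat y\mid X=x)$ exactly. If the last number exceeds $1/2$, it equals $p^*$ and we are done.

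Otherwise $p^*\le1/2$, because any label with posterior probability above $1/2$ must equal $\hat y$. Draw $T$ independent samples from the posterior of the hidden states, from the root downwards. Let $\hat p$ be the largest empirical frequency of a label.

Order the labels linearly. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function is uniformly within $t$ of the true one, except with probability $2\exp(-2Tt^2)$. Taking $t=\varepsilon/4$ gives $|\hat p-p^*|\le\varepsilon/2\le\varepsilon(1-p^*)$. Thus $T=\lceil8\varepsilon^{-2}\log(2/\delta)\rceil$ suffices. ∎

*Proof of Theorem 1.2.* Let $M=\lceil576n/\varepsilon^2\rceil$. For $k=2$, the bracket $\kappa$ in (2) is at most $8n/M\le\varepsilon^2/72$.

The second statement follows from Section 2.4.2, Theorem 1.1 with $h=\min(P,Q)$, and Chebyshev's inequality.

For the first statement, define
$$
h_{v,a}=\frac{e}{e_+}\,e_{v,a},
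$$
with $0/0=0$. By Lemma 4.1, we have $0\le h_{v,a}\le\min(p_{v,a},q_{v,a})$ and $\sum_{v,a}h_{v,a}=e$. Run Algorithm 1 independently on each pair $(p_{v,a},q_{v,a})$ to obtain $\rho_{v,a}$, and set
$$
\widehat E=\sum_{v,a}\rho_{v,a}(h_{v,a}).
$$
Theorem 1.1 and Lemma 4.1 give $\mathbb E\widehat E=\operatorname{err}$ and
$$
\operatorname{Var}\widehat E\le\kappa\sum_{v,a}\|h_{v,a}\|_1\,\|e_{v,a}\|_1\le\kappa\operatorname{err}^2.
$$
Hence $\widehat E$ is within a factor $1\pm\varepsilon/3$ of $\operatorname{err}$ with probability at least $7/8$.

The number $\widehat E$ is a linear combination of polynomially many values $e(x)$, with nonnegative coefficients that we can compute exactly. By Lemma 4.2, with probability at least $7/8$ we obtain all these values within a factor $1\pm\varepsilon/3$. The final estimate is then within a factor $1\pm\varepsilon$ with probability at least $3/4$. ∎

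The same argument applies to the Bayes risk under logarithmic loss.

**Corollary 4.1.** *If $Y=Y_v$ for a single node $v$, then the conditional entropy of $Y$ given $X$ has an FPRAS.*

*Proof.* Write $p(x,y)$ and $p(x)$ for the joint and marginal probabilities. The conditional entropy is $\|t\|_1$, where
$$
t(x)=\sum_yp(x,y)\log\frac{p(x)}{p(x,y)}.
$$
This sum has at most $m$ terms, so it can be evaluated to any polynomial number of bits. Each logarithm that appears is at most some $\Lambda=O(N^2)$. The inequalities $1-1/s\le\log s\le s-1$, applied at a maximizing label, give $e\le t\le(1+\Lambda)e$.

Now repeat the proof of Theorem 1.2 with $h_{v,a}=t\,e_{v,a}/e_+$ and $\Phi=(1+\Lambda)\min$. The variance is at most $\kappa(1+\Lambda)\|t\|_1^2$, so it suffices to multiply $M$ by $\lceil1+\Lambda\rceil$. ∎

## 5 A Dichotomy for Subtraction-Free Functionals

We begin with the standard comparison between an expression and its tropicalization.

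**Lemma 5.1.** *The function $\psi$ is positively homogeneous, takes rational values at rational points, and is $K$-Lipschitz in each coordinate for some integer $K\ge1$. Moreover, there is a constant $C$ such that*
$$
\big|\log_2\Psi(2^{u_1},\dots,2^{u_k})-\psi(u)\big|\le C\qquad\text{for all }u\in\mathbb R^k.
$$

*Proof.* These properties hold for variables and constants, and each operation preserves them. For sums, use $\max(a,b)\le a+b\le2\max(a,b)$. ∎

*Proof of Theorem 1.3.* Suppose first that $\psi$ is nondecreasing. On $(0,\infty)^{k\times K}$, define
$$
\Phi(s)=2^{\,C+\psi(u)},\qquad u_i=\frac1K\sum_{j=1}^K\log_2s_{ij},
$$
and set $\Phi=0$ when some argument is zero. Increasing one $\log_2s_{ij}$ by $t$ increases $\log_2\Phi$ by an amount between $0$ and $t$. Thus $\Phi$ is admissible.

Let $\widetilde F$ consist of $K$ copies of each $f_i$. These $kK$ functions are compatible because the circuits are on a common tree. By Lemma 5.1, the function $h=\Psi(F)$ satisfies
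$$
h\le\Phi(\widetilde F)\le4^Ch.
$$
Theorem 1.1 now gives relative variance $O(n/M)$ for $M\ge2^{kK}n$. Each value $h(x)$ can be computed to the required relative accuracy in polynomial time, so taking $M=O(n/\varepsilon^2)$ gives an FPRAS.

Suppose next that $\psi$ is not nondecreasing. By continuity and homogeneity, there are an index $i$, a vector $u\in\mathbb Z^k$ and an integer $t\ge1$ such that $\psi(u)$ is an integer and
$$
\psi(u+t\mathbf e_i)\le\psi(u)-1.
$$
Take a 3-CNF formula with $n$ variables and $q$ clauses, each on three distinct variables. Let $V(x)$ be the number of clauses violated by $x$. For an integer $\lambda\ge1$, set
$$
f_i(x)=2^{\lambda u_i}+2^{\lambda(u_i+t)}V(x),\qquad f_j(x)=2^{\lambda u_j}\quad(j\ne i).
$$
The assignments that violate a clause form a subcube. These functions are therefore nonnegative combinations of product distributions, and the instance has size $N\le\lambda\cdot\operatorname{poly}(n,q)$.

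By Lemma 5.1,
$$
\begin{aligned}
V(x)=0&\ \Longrightarrow\ \Psi(F(x))\ge2^{\lambda\psi(u)-C},\\
V(x)\ge1&\ \Longrightarrow\ \Psi(F(x))\le(q+1)^K\,2^{\lambda\psi(u)-\lambda+C}.
\end{aligned}
$$
The sums for satisfiable and unsatisfiable formulas are thus separated by a factor of at least $2^{\lambda-n-2C}(q+1)^{-K}$. If $\lambda$ is a sufficiently large fixed power of $nq$, this factor exceeds $2^{2N^{1-\delta}}$. An approximation within $2^{N^{1-\delta}}$ would then decide satisfiability. ∎

**Remark 5.1.** The following cases illustrate the criterion.

| Expression | Tropicalization | Complexity |
|---|---|---|
| $f_1f_2/(f_1+f_2)$ | $\min(u_1,u_2)$ | FPRAS |
| $f_1^2/(f_1+f_2)$ | $2u_1-\max(u_1,u_2)$ | NP-hard |
| $f_1^\alpha f_2^{1-\alpha}$, $\alpha\in[0,1]$ | $\alpha u_1+(1-\alpha)u_2$ | FPRAS |
| $f_1^\alpha f_2^{1-\alpha}$, $\alpha\notin[0,1]$ | $\alpha u_1+(1-\alpha)u_2$ | NP-hard |

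If $\Psi$ is homogeneous, as in these examples, we may divide all the $f_i$ by their combined mass. Hardness then holds even when $f_i(x)=\mathbb P(X=x,Y=i)$ for a classification model. In that setting, the first row gives the Bayes risk of a binary label under squared loss.

A similar reduction shows that Corollary 4.1 has no analogue for mutual information.

**Proposition 5.1.** *Let $\varphi:(0,\infty)\to\mathbb R$ be convex, not affine, and twice differentiable at $1$, with $\varphi(1)=0$. For every $\delta>0$, it is NP-hard to approximate $\sum_xQ(x)\varphi(P(x)/Q(x))$ within a factor $2^{N^{1-\delta}}$, even when $P$ and $Q$ are strictly positive mixtures of product distributions.*

*Proof.* Subtracting $\varphi'(1)(s-1)$ does not change the sum. We may therefore assume that $\varphi\ge0$, that $\varphi(s)=O((s-1)^2)$ near $1$, and that $\varphi(s_0)>0$ for some rational $s_0$. With $V$ as above and $\gamma=2^{-\lambda}$, define
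$$
P_s(x,0)=2^{-n}\big(V(x)/q+\gamma s\big),\qquad P_s(x,1)=2^{-n}\big(7/8-\gamma s\big).
$$
The average of $V/q$ is $1/8$. Hence, for large $\lambda$, both $P=P_{s_0}$ and $Q=P_1$ are strictly positive mixtures of product distributions on $\{0,1\}^{n+1}$.

A satisfying assignment contributes $2^{-n}\gamma\varphi(s_0)$ to the sum. If there is none, all the ratios $P/Q$ equal $1+O(q\gamma)$, and the sum is $O(q^2\gamma^2)$. Now choose $\lambda$ as in the previous proof. ∎

This covers the Kullback–Leibler, squared Hellinger and Jensen–Shannon divergences. The last of these is the mutual information between $X$ and a uniform binary label.

## 6 Discussion

Two restrictions in Theorem 1.1 deserve comment. The first is that only one circuit may be additive. This cannot be relaxed unless $\mathrm{NP}=\mathrm{RP}$, by a classical construction for branching programs with different variable orders [18]. Give each occurrence of a variable in a 3-CNF formula its own coordinate. The strings that satisfy every clause form the support of an HMM that reads the coordinates clause by clause. The strings in which all occurrences of each variable agree form the support of an HMM that reads them variable by variable. Both are additive circuits on the union of the two split systems, and their Bayes error is positive exactly when the formula is satisfiable.

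The second restriction is the exponent $O(k)$ in the running time. Divide the $q$ clauses of a formula into $k$ groups of nearly equal size, and let $f_i$ be the indicator that the $i$th group is satisfied. Each $f_i$ is a sum of at most $8^{\lceil q/k\rceil}$ indicators of subcubes, and $\sum_x\min_if_i(x)$ counts the satisfying assignments. Under the randomized exponential time hypothesis, deciding satisfiability takes time $2^{\Omega(q)}$ [19]. Under that hypothesis, the exponent must therefore grow linearly in $k$.

### 6.1 Future work

We have not tried to optimize the polynomial in the running time. In particular, the measures $\nu_G$ are formed in full before they are compressed.

Lemma 3.2 requires nonnegative weights. We do not know whether the Bayes error has an FPRAS for models with signed parameters, such as squared circuits. Derandomization also remains open here. The Bayes error of two mixtures includes the counting of satisfying assignments of a DNF formula as a special case, so a deterministic scheme would have to solve that problem as well.
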